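\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{C^*_{max}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\yes}{\mathcal{Y}}
\newcommand{\no}{\mathcal{N}}

\title{Multi-Pass Lower Bounds for Scheduling\\ Precedence Graphs of Bounded Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the memory needed to estimate the optimal makespan of $n$ jobs on $m$ identical machines when the precedence graph has constant depth $h\ge2$. For $n=Tm$ unit jobs, with $T$ a constant integer, the optimum always lies between $T$ and $T+h-1$. We prove that even the two ends of this range are hard to tell apart, with any number of passes. If $T\ge 2h-1$, a randomized algorithm with $P$ passes and $S$ bits of memory needs $PS\ge n^{2-O(1/\log\log n)}$. If $T\ge h+1$, it needs $PS\ge n^{1+\delta_h}$ for a constant $\delta_h>0$, whereas one pass and $O(n)$ bits suffice for $T\le h$ when the depths are given. In particular, a semi-streaming $(2-\epsilon)$-approximation needs polynomially many passes, at a depth depending only on $\epsilon$. The lower bounds are unconditional, hold when all depths are given and the arcs arrive in topological order, and also apply to the number of adjacency queries. Fu, Huo and Zhao gave a streaming $(1+\epsilon)$-approximation for $m\le\frac{2\epsilon n}{3hc}$, where $c$ bounds the ratio of processing times. For $h\ge3$ and integer processing times in $[1,c]$, we show that the true threshold is $m\sim\frac{\epsilon n}{(h-1)c}$ as $\epsilon\to0$. There the cost $PS$ jumps from $O(\log n)$ to $n^{2-o(1)}$.
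\end{abstract}

\section{Introduction}

The dependency graph of a large computation may have far more arcs than one computer can store. Streaming algorithms deal with this by scanning the input while keeping a small summary, and sublinear time algorithms by inspecting a small part of it. A lower bound for one scan leaves open that a few more scans would do much better, as happens for many graph problems. This paper proves lower bounds for precedence constrained scheduling that survive polynomially many scans.

The input consists of $n$ jobs with processing times $p_j$, a number $m$ of identical machines, and a directed acyclic graph on the jobs. An arc $\langle i,j\rangle$ forbids $j$ to start before $i$ is complete. Jobs are not preempted, and $\opt$ denotes the least possible makespan. The depth $dp_j$ is the largest number of jobs on a path that ends at $j$. We consider $P\mid prec,\ dp_j\le h,\ p_{max}\le c\cdot p_{min}\mid C_{max}$ for constants $h$ and $c$. A $\rho$-approximation returns, with probability at least $2/3$, a value between $\opt$ and $\rho\,\opt$.

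Fu, Huo and Zhao~\cite{fhz} introduced sublinear algorithms for this problem. They gave a one-pass approximation scheme for $m\le\frac{2\epsilon n}{3hc}$ and a sampling scheme for $m\le\frac{\epsilon n}{20hc}$. Both schedule the depths one after another, and use the arcs only through the depths of the jobs. As evidence that $m$ must be restricted, they cite the NP-hardness of beating $4/3$ at $m=n/3$~\cite{lk}. This raises two questions. How large can $m$ be? And can an algorithm do better by actually examining the arcs?

When running time is the resource, the picture is well developed. List scheduling has ratio $2-1/m$~\cite{graham}. Svensson~\cite{svensson} ruled out the ratio $2-\epsilon$ under a variant of the unique games conjecture, and Bazzi and Norouzi-Fard~\cite{bn} did so under a hypothesis on layered graphs. Jansen and Ohnesorge~\cite{jo} recently proved that $2-\epsilon$ is NP-hard, even at bounded depth. None of these results limits an algorithm that has little memory but unlimited time.

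Known multi-pass bounds for directed graphs do not answer the questions either. Reachability needs near-quadratic space for few passes~\cite{ar,ckpssy}, but at depth $h$ it takes only $h$ passes and $O(n)$ bits, and only one pass in topological order. Near-quadratic bounds that tolerate many passes are known for exact problems such as minimum vertex cover~\cite{ackp}, while we need a gap that involves a constant fraction of the jobs. The multi-pass bounds for approximating constraint satisfaction problems~\cite{fmw} have such gaps but are at most linear. We know of no earlier multi-pass lower bound for the problem studied here.

\subsection{New Contributions}

Let $T=n/m$ be a constant integer and let $h\ge2$. The \emph{cost} of a streaming algorithm is its number of passes times its memory in bits.

\begin{enumerate}
\item For unit jobs and $T\ge 2h-1$, distinguishing $\opt=T$ from $\opt=T+h-1$ has cost $n^{2-O(1/\log\log n)}$ (Theorem~\ref{thm:quadratic}). These are the two extreme values of $\opt$. So in the worst case, nothing short of near-quadratic cost improves on counting the jobs.

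\item For $T\ge h+1$ the same task has cost at least $n^{1+\delta_h}$, where $\delta_h=2^{-O(h)}$ (Theorem~\ref{thm:superlinear}). The condition on $T$ is best possible (Theorem~\ref{thm:easy}). Hence, with $n\,\mathrm{polylog}\,n$ memory, every constant ratio below $2$ needs polynomially many passes.

\item For $h\ge3$ and integer processing times in $[1,c]$, we locate the value of $n/m$ at which a $(1+\epsilon)$-approximation becomes cheap. It is $(h-1)c/\epsilon$, up to an additive $O(hc)$ (Corollary~\ref{cor:threshold}). As $\epsilon\to0$, the bound on $m$ in~\cite{fhz} can thus be relaxed by the factor $\frac{3h}{2(h-1)}$ and no more.

\item These lower bounds hold for two-party communication with unlimited interaction, and therefore also for query algorithms. They come from a communication lower bound for detecting a large set with a small neighborhood in a bipartite graph (Theorem~\ref{thm:hole}), which is our main technical result.
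\end{enumerate}

Several ingredients are borrowed. The layered scheduling instance follows Bazzi and Norouzi-Fard~\cite{bn}. Packing many subproblems into one dense graph is the Ruzsa--Szemer\'edi method, brought to streaming by Goel, Kapralov and Khanna~\cite{gkk}, and our use of the parallelogram law follows Alon, Moitra and Sudakov~\cite{ams}. Each subproblem is a random system of linear equations, as in~\cite{bot}, hidden behind an indexing gadget in the manner of the pattern matrix method~\cite{sherstov}. The subproblems are combined by an information-theoretic direct sum~\cite{bjks}.

The new difficulty is that no player may know which subproblem matters, since one more pass would reveal it. All subproblems are therefore present at once, and we must show that \emph{every} large vertex set expands, including sets that mix subproblems. We obtain this from a discrete Brunn--Minkowski inequality~\cite{kl,hks}.

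Section~\ref{sec:upper} defines the models and gives the upper bounds. Section~\ref{sec:hole} proves the communication lower bound, and Section~\ref{sec:sched} applies it to scheduling. Section~\ref{sec:concl} concludes.

\section{Models and Upper Bounds}\label{sec:upper}

We use three models. In each, computation and random bits are free, the answer must be correct with probability at least $2/3$, and the pairs $(p_j,dp_j)$ are supplied with the input.
\begin{itemize}
\item \textbf{Streaming.} The jobs arrive first. Each arc then arrives once, in nondecreasing order of the depth of its tail. Thus all arcs into a job precede all arcs out of it. The cost is passes times memory.
\item \textbf{Queries.} One may ask whether a pair is an arc, for the in-degree or out-degree of a job, or for the $k$-th entry of its list of immediate predecessors or successors. The lists are in arbitrary order. The cost is the number of queries.
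\item \textbf{Communication.} Alice and Bob know the jobs and share random bits, and the arcs are partitioned between them. The cost is the number of bits exchanged.
\end{itemize}

\begin{lemma}\label{lem:models}
For constant $h$, a streaming or query algorithm of cost $L$ gives a protocol of cost $O(L\log n)$.
\end{lemma}
\begin{proof}
At each depth, stream Alice's arcs and then Bob's. The memory changes hands at most $2h$ times per pass. For queries, put Alice's arcs first in every list. Each query can then be answered with $O(\log n)$ bits.
\end{proof}

The first upper bound is the depth-by-depth schedule of~\cite{fhz} with tighter accounting. Write $V$ for the set of jobs and $p(\cdot)$ for total processing time.

\begin{theorem}\label{thm:count}
Suppose the depth is at most $h$ and the processing times are integers in $[1,c]$. Let $L=\lceil p(V)/m\rceil$. Then $L\le\opt\le L+hc-1$. If $c=1$, or if $h\ge3$ and $n\ge 2hcm$, then $\opt\le(1+(h-1)cm/n)L$, so one pass and $O(\log n)$ bits give a $(1+(h-1)cm/n)$-approximation.
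\end{theorem}
\begin{proof}
The optimum is an integer, so $\opt\ge L$. List scheduling finishes the set $V_d$ of jobs of depth $d$ in time $\lceil p(V_d)/m\rceil+c-1$, and $\sum_d\lceil p(V_d)/m\rceil\le L+h-1$. This gives $\opt\le L+hc-1$. Since $L\ge n/m$, it also settles the case $c=1$.

Now let $h\ge3$ and $n\ge2hcm$. If some $V_d$ has at least $cm$ unit jobs, list them last. The loads differ by at most $c$ before these jobs and by at most $1$ after them. So $V_d$ takes time $\lceil p(V_d)/m\rceil$, and $\opt\le L+(h-1)c$. Otherwise there are at most $n/2$ unit jobs, so $L\ge\frac{3n}{2m}$ and $hc\le\frac{2h}{3}\cdot\frac{cm}{n}L\le(h-1)\frac{cm}{n}L$.
\end{proof}

For $n=Tm$ unit jobs we get $T\le\opt\le T+h-1$. When $T$ is small, the two ends are easy to separate.

\begin{theorem}\label{thm:easy}
For $n=Tm$ unit jobs of depth at most $h$, where $h\ge2$ and $T\le h$, one pass and $O(n)$ bits distinguish $\opt=T$ from $\opt=T+h-1$.
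\end{theorem}
\begin{proof}
Accept if at most $m$ jobs have depth $h$ and at least $m$ jobs have no successor. If $\opt=T$, the last time slot contains exactly $m$ jobs, none with a successor, and it contains every job of depth $h$. So we accept. Conversely, if we accept, reserve a final slot for $m$ jobs without successors, including all jobs of depth $h$. By Theorem~\ref{thm:count} the other jobs take time at most $(T-1)+(h-2)$. Hence $\opt\le T+h-2$.
\end{proof}

\section{A Communication Lower Bound for Non-Expanding Sets}\label{sec:hole}

\begin{definition}
A \emph{split graph} is a bipartite graph whose edges are partitioned between Alice and Bob. We write $\Gamma(R)$ for the neighborhood of $R$. An \emph{$s$-hole} consists of $s$ vertices on each side with no edge between them.
\end{definition}

\begin{theorem}\label{thm:hole}
There is an absolute integer constant $\kappa\ge2$ with the following property. Let $Q,D,N$ be integers with $Q\ge\kappa$, $D\ge Q^5$ and $(\kappa Q)^D\le N\le2^{D^2}$, and put $\lambda=e^{D/Q^2}$. Then there are an integer $s$ with $N/\kappa^D\le s\le N/\lambda$, a set $U$ with $N/2\le|U|\le N$, and distributions $\yes$ and $\no$ on split graphs with sides $U$ and $[N]$, such that:
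\begin{enumerate}
\item[(i)] Under $\yes$, with probability at least $1-1/D$, every vertex of $U$ has degree at most $(\kappa Q)^D$, and some $R\subseteq U$ has $|R|\ge\lambda s$ and $|\Gamma(R)|\le N/\lambda$.
\item[(ii)] Under $\no$, with probability at least $1-1/D$, there is no $s$-hole.
\item[(iii)] For every protocol of cost at most $N(Q/\kappa)^D$, the acceptance probabilities under $\yes$ and $\no$ differ by at most $1/D$.
\end{enumerate}
\end{theorem}

The construction has three stages.
\begin{itemize}
\item[] \textbf{Stage 1:} Build a weighted bipartite graph with about $Q^D$ candidate sets. Each would have a light neighborhood if one private class of edges were removed.
\item[] \textbf{Stage 2:} Attach a system of equations to each candidate, known to the players only jointly. A solution switches off the private edges of that candidate.
\item[] \textbf{Stage 3:} Take random unions on the right side, so that light neighborhoods become small and heavy ones become almost everything.
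\end{itemize}

Throughout this section, the constants in $O(\cdot)$ are absolute and independent of $\kappa$, and $\kappa$ is sufficiently large. Since $\lambda\ge\exp(D^{3/5})$, we may assume $D^3\le\lambda\le2^{D/400}$. Note that $\ln N\le D^2$. We use two known results.

\begin{fact}[Klartag and Lehec~\cite{kl} for $D=1$; Halikias, Klartag and Slomka~{\cite[Theorem 1.2]{hks}}]\label{fact:pl}
If $f,g,H_+,H_-:\Z^D\to[0,\infty)$ satisfy $f(x)g(v)\le H_+(\lfloor\frac{x+v}2\rfloor)H_-(\lceil\frac{x+v}2\rceil)$ for all $x,v$, with coordinatewise rounding, then $(\sum f)(\sum g)\le(\sum H_+)(\sum H_-)$.
\end{fact}

\begin{fact}[Chernoff bound]\label{fact:chernoff}
If $Y$ is a sum of independent $[0,1]$-valued random variables and $y\ge6\,\E Y$, then $\Pr(Y\ge y)\le2^{-y}$.
\end{fact}

\subsection{Points and Sensors}

Let $\theta(\nu)=\sum_{k\in\Z}e^{-k^2/\nu^2}$. Poisson summation gives $\theta(\nu)=\nu\sqrt\pi\sum_{k\in\Z}e^{-\pi^2\nu^2k^2}$. So $\theta(\nu)/\nu$ is decreasing and at least $\sqrt\pi$. For $\nu\ge1$,
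\begin{equation}\label{eq:ball}
|\{x\in\Z^D:\|x\|^2\le\nu^2D\}|\le e^D\theta(\nu)^D\le(5\nu)^D .
\end{equation}
For a finite set $R\subseteq\Z^D$ define
\[
F_R(y)=\max_{x\in R}e^{-\|y-x\|^2/Q^2},\qquad \varphi(R)=\sum_{y\in\Z^D}F_R(y),
\]
with $F_\emptyset=0$. The next lemma is tight for a suitable ball, up to a constant power of $\lambda$. This precision, an error of $O(1/Q^2)$ per coordinate, is what allows so many candidates.

\begin{lemma}\label{lem:bm}
Every finite $R\subseteq\Z^D$ satisfies $\varphi(R)^2\ge\lambda^{-2}\,4^D\,\theta(Q/\sqrt2)^D\,|R|$.
\end{lemma}
\begin{proof}
Let $H_\pm(z)=\sum_{b\in\{0,1\}^D}F_R(2z\pm b)$. Both functions sum to $\varphi(R)$. Take $x\in R$ and $v\in\Z^D$, and let $b_0\in\{0,1\}^D$ be $x+v$ modulo $2$. Then
\[
H_+\big(\lfloor\tfrac{x+v}2\rfloor\big)\ge\sum_be^{-\|v+(b-b_0)\|^2/Q^2},\qquad
H_-\big(\lceil\tfrac{x+v}2\rceil\big)\ge\sum_be^{-\|v-(b-b_0)\|^2/Q^2}.
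\]
By Cauchy--Schwarz and the parallelogram law, their product is at least
\[
\Big(\sum_be^{-(\|v\|^2+\|b-b_0\|^2)/Q^2}\Big)^2\ge4^D\lambda^{-2}e^{-2\|v\|^2/Q^2}=:g(v).
\]
Apply Fact~\ref{fact:pl} with $f$ the indicator function of $R$.
\end{proof}

\begin{lemma}\label{lem:sensors}
There are a set $X$ of \emph{points}, a set $\cS$ of \emph{sensors} with positive weights $\omega$, a set of \emph{contacts} in $X\times\cS$, a number $u>0$, sets $R_1,\dots,R_t\subseteq X$ of a common size $a$, and sets $J_1,\dots,J_t\subseteq\cS$, with the following properties. Say that a contact has \emph{class} $i$ if it lies in $R_i\times(\cS\setminus J_i)$, and is \emph{free} if it has no class.
\begin{enumerate}
\item[(a)] $t\ge(Q/200)^D$, $a\ge Q^D$, and $|X|,|\cS|\le2^{O(D)}Q^D$.
\item[(b)] $\omega(J_i)\le u$ for all $i$, and no contact has two classes.
\item[(c)] Let $Z\subseteq\cS$ have $\omega(Z)\le2\lambda^3u$. At most $\lambda^{14}a$ points have all their free contacts in $Z$, and at most $\lambda^{-386}a$ points have all their contacts in $Z$.
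\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Delta=200D$ and $K=e^{\Delta/Q^2}=\lambda^{200}$.

\emph{The ball.} Draw $x\in\Z^D$ with probability proportional to $e^{-2\|x\|^2/Q^2}$, and let $\rho_0=\E\|x\|^2+D$. The coordinates are independent. Comparing sums with integrals, each has second moment $(\frac14+o(1))Q^2$ and fourth moment $O(Q^4)$ as $Q\to\infty$. Hence $\rho_0\le Q^2D$, and $\|x\|^2$ has variance $O(DQ^4)\le D^2/2$. By Chebyshev's inequality, $\rho_0-2D\le\|x\|^2\le\rho_0$ with probability at least $1/2$. So the ball $R_0=\{x\in\Z^D:\|x\|^2\le\rho_0\}$ has size
\[
a\ge\tfrac12\lambda^{-4}e^{2\rho_0/Q^2}\theta(Q/\sqrt2)^D\ge\tfrac12\lambda^{-4}(1.25Q)^D\ge Q^D .
\]
Define $u=K^{-1}e^{\rho_0/Q^2}\theta(\sqrt2Q)^D$. Since $\theta(\sqrt2Q)\le2\theta(Q/\sqrt2)$, we have $(Ku)^2\le2\lambda^4a\cdot4^D\theta(Q/\sqrt2)^D$. Lemma~\ref{lem:bm} now gives, for every finite $R$,
\begin{equation}\label{eq:iso}
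|R|\le2\lambda^6a\Big(\frac{\varphi(R)}{Ku}\Big)^2 .
\end{equation}

\emph{The system.} Let $\{o_1,\dots,o_t\}$ be a maximal subset of $[Q]^D$ with pairwise squared distances at least $8\Delta=40^2D$. Put $R_i=o_i+R_0$ and $X=\bigcup_iR_i$. Every point has norm at most $2Q\sqrt D$.

A sensor is a pair $(y,\rho)$, where $y\in\Z^D$, $\|y\|\le8Q\sqrt D$, and $\rho$ is an integer with $0\le\rho\le\rho_1:=100Q^2D+\Delta$. It is in contact with $x\in X$ if $\|x-y\|^2\le\rho$. The weights are determined by
\[
\sum_{\rho\ge k}\omega(y,\rho)=e^{-k/Q^2}\qquad(k=0,1,\dots,\rho_1).
\]
Let $J_i$ consist of the sensors with $\rho\ge\frac12\|y-o_i\|^2-\rho_0+\Delta$. The remaining bounds in (a) follow from~(\ref{eq:ball}).

\emph{Proof of (b).} We have $\omega(J_i)\le\sum_{y\in\Z^D}\exp\big(-(\frac12\|y-o_i\|^2-\rho_0+\Delta)/Q^2\big)=u$. If a contact $(x,(y,\rho))$ has class $i$, then
\begin{equation}\label{eq:mid}
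\tfrac12\|2x-y-o_i\|^2=\|x-y\|^2+\|x-o_i\|^2-\tfrac12\|y-o_i\|^2<\|x-y\|^2-\rho+\Delta\le\Delta .
\end{equation}
So $o_i$ is at distance less than $\sqrt{2\Delta}$ from $2x-y$, and only one center can be.

\emph{Proof of (c).} Let $X_1$ and $X_2$ be the two sets of points in (c). If $\|y\|>8Q\sqrt D$ and $x\in X$, then $\|y-x\|^2\ge\frac9{16}\|y\|^2\ge\frac12\|y\|^2+4Q^2D$. Such $y$ contribute at most $e^{-4D}\theta(\sqrt2Q)^D\le u$ in total to $\varphi(X_1)$, and likewise to $\varphi(X_2)$.

Now let $\|y\|\le8Q\sqrt D$, so that $\|x-y\|^2+\Delta\le\rho_1$ for all $x\in X$. By~(\ref{eq:mid}), every contact with $\rho\ge\|x-y\|^2+\Delta$ is free. Taking $x\in X_1$ nearest to $y$, we see that the sensors $(y,\cdot)$ in $Z$ weigh at least $F_{X_1}(y)/K$. Taking $x\in X_2$ nearest to $y$, we see that they weigh at least $F_{X_2}(y)$. Summing over $y$,
\[
\varphi(X_1)\le K\omega(Z)+u\le3\lambda^3Ku,\qquad\varphi(X_2)\le\omega(Z)+u\le3\lambda^3u .
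\]
By~(\ref{eq:iso}), $|X_1|\le18\lambda^{12}a$ and $|X_2|\le18\lambda^{12}a/K^2$.
\end{proof}

\subsection{The Two Distributions}

We use the following parameters, whose exponents are not optimized:
\begin{gather*}
q=\lceil\lambda^{25}\rceil,\qquad W=\lceil\lambda^{264}\rceil,\qquad M=\Big\lfloor\frac N{|X|Wq^3}\Big\rfloor,\\
s=\Big\lfloor\frac{aM}\lambda\Big\rfloor,\qquad r=\Big\lfloor\frac s{\lambda^{76}}\Big\rfloor,\qquad b=\frac s{8|\cS|},\qquad\eta=\frac{4\ln N}b .
\end{gather*}
By Lemma~\ref{lem:sensors}(a) and $N\ge(\kappa Q)^D$, we have $M\ge1$ and $N2^{-O(D)}\le s\le N/\lambda$. Thus, for large $\kappa$,
\begin{equation}\label{eq:params}
s\ge N/\kappa^D,\qquad s\ge\lambda^{300}|\cS|,\qquad aM\le2\lambda s\le\lambda^{78}r,\qquad\eta\le1/2 .
\end{equation}

There are $3r$ \emph{variables} over $\Z_q$, in three groups of $r$. A \emph{literal} is a pair of a variable and a value. A \emph{clause} is an element $\gamma=(x,j)$ of $X\times[M]$, and we say it lies over $x$. Put $\cC_i=R_i\times[M]$. The left side of the graph is
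\[
U=\{(\gamma,w,g):\gamma\in X\times[M],\ w\in[W],\ g\in\Z_q^3\},
\]
so $N/2\le|U|\le N$.

\paragraph{Public choices.} The following are drawn independently, in the same way under $\yes$ and $\no$.
\begin{enumerate}
\item Each clause $\gamma$ gets uniformly random variables $v_{\gamma,1},v_{\gamma,2},v_{\gamma,3}$, one from each group. The literals of the vertex $(\gamma,w,g)$ are $(v_{\gamma,l},g_l)$ for $l=1,2,3$.
\item Each $z\in[N]$ gets a set $\Lambda_z$ of literals, containing each literal independently with probability $1/(\lambda^2r)$.
\item Each $z\in[N]$ gets a set $\Sigma_z$ of sensors, containing each sensor $\zeta$ independently with probability $1-\exp(-\omega(\zeta)/(\lambda^2u))$.
\item Each pair in $U\times[N]$ is assigned to Alice with probability $\eta$, to Bob with probability $\eta$, and otherwise to nobody.
\end{enumerate}

\paragraph{Private choices.} For every $i\in[t]$ and $\gamma\in\cC_i$, Alice has a table $A_{i,\gamma}:[W]\to\Z_q$ and Bob has a pointer $B_{i,\gamma}\in[W]$. Under $\no$ all of them are uniform and independent. Under $\yes$ we draw them in the same way and then \emph{plant} a uniformly random index $i$. That is, we draw a uniform assignment $\sigma$ to the variables and reset
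\[
A_{i,\gamma}(B_{i,\gamma}):=\sigma(v_{\gamma,1})+\sigma(v_{\gamma,2})+\sigma(v_{\gamma,3})\qquad\text{for all }\gamma\in\cC_i .
\]

\paragraph{The edges.} Let $\xi=(\gamma,w,g)$ with $\gamma$ over $x$. For each $i$ with $x\in R_i$, Alice \emph{accepts $\xi$ in class $i$} if $g_1+g_2+g_3=A_{i,\gamma}(w)$, and Bob does so if $w=B_{i,\gamma}$. Let $\cS_A(\xi)$ be the set of sensors in contact with $x$, omitting the contacts of every class in which Alice accepts $\xi$. Define $\cS_B(\xi)$ in the same way for Bob.

If $\Lambda_z$ contains a literal of $\xi$, then $(\xi,z)$ is an edge held by Alice. Otherwise, it is an edge of Alice if it is assigned to her and $\Sigma_z$ meets $\cS_A(\xi)$. It is an edge of Bob if it is assigned to him and $\Sigma_z$ meets $\cS_B(\xi)$. There are no other edges. Each player's edges are determined by the public choices and that player's private choices.

\subsection{Expansion under the Two Distributions}

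\begin{lemma}
Part (i) of Theorem~\ref{thm:hole} holds.
\end{lemma}
\begin{proof}
Let $i$ and $\sigma$ be as in the planting, and put
\[
R=\big\{\big(\gamma,B_{i,\gamma},(\sigma(v_{\gamma,l}))_{l=1}^3\big):\gamma\in\cC_i\big\}.
\]
Then $|R|=aM\ge\lambda s$. Both players accept every $\xi\in R$ in class $i$, so $\cS_A(\xi)\cup\cS_B(\xi)\subseteq J_i$. Thus $z\in\Gamma(R)$ only if $\Sigma_z$ meets $J_i$, or $\Lambda_z$ contains one of the $3r$ literals $(v,\sigma(v))$. This has probability at most $4/\lambda^2$. By Markov's inequality, $|\Gamma(R)|\le N/\lambda$ except with probability $4/\lambda$.

The degree of $\xi\in U$ is at most the number of $z$ for which $(\xi,z)$ is assigned or $\Lambda_z$ contains a literal of $\xi$. Given the literals of $\xi$, this number is binomial with mean at most
\[
2\eta N+\frac{3N}{\lambda^2r}\le2^{O(D)}Q^D\le\frac{(\kappa Q)^D}6 .
\]
By Fact~\ref{fact:chernoff}, the degree bound fails with probability at most $N2^{-(\kappa Q)^D}\le1/\lambda$. Finally, $5/\lambda\le1/D$.
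\end{proof}

For a set $\cL$ of literals and a set $Z$ of sensors, call $\xi\in U$ \emph{confined} to $(\cL,Z)$ if its three literals lie in $\cL$ and $\cS_A(\xi)\cup\cS_B(\xi)\subseteq Z$.

\begin{lemma}\label{lem:events}
Under $\no$, with probability at least $1-1/D$, the following hold for all $\cL$ and $Z$.
\begin{enumerate}
\item[(E1)] If $|\cL|\ge\lambda^3r$, then fewer than $s/2$ vertices $z$ have $\Lambda_z\cap\cL=\emptyset$.
\item[(E2)] If $\omega(Z)\ge\lambda^3u$, then fewer than $s/2$ vertices $z$ have $\Sigma_z\cap Z=\emptyset$.
\item[(E3)] Every rectangle in $U\times[N]$ with both sides of size at least $b$ contains a pair assigned to Alice and a pair assigned to Bob.
\item[(E4)] If $|\cL|\le\lambda^3r$ and $\omega(Z)\le2\lambda^3u$, then fewer than $s/2$ vertices are confined to $(\cL,Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $2^{3rq+|\cS|}\le2^{7s\lambda^{-51}}$ pairs $(\cL,Z)$. In (E1) and (E2), each $z$ misses a fixed set independently with probability at most $e^{-\lambda}$. So a fixed set fails with probability at most $(Ne^{-\lambda})^{s/2}\le e^{-s}$. With $k=\lceil b\rceil$, event (E3) fails with probability at most $2N^{2k}e^{-\eta k^2}\le2N^{-2k}$.

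For (E4), fix $(\cL,Z)$. Let $X_1$ be the set of points whose free contacts all lie in $Z$, and $X_2$ the set of points whose contacts all lie in $Z$. These sets are not random. Every confined vertex lies over $X_1$. By Lemma~\ref{lem:sensors}(c), the number of all vertices over $X_2$ is at most $\lambda^{-386}aMWq^3\le s/4$.

For each $x\in X_1\setminus X_2$, fix a contact of $x$ with a sensor outside $Z$. It is not free, so it has a class $i=i(x)$. A confined vertex $(\gamma,w,g)$ over $x$ must be accepted by both players in this class:
\[
w=B_{i,\gamma},\qquad g_1+g_2+g_3=A_{i,\gamma}(B_{i,\gamma}).
\]
Let $Y_\gamma$ count the pairs $(w,g)$ that satisfy these equations and whose literals lie in $\cL$. The $Y_\gamma$ are independent and lie in $[0,q^2]$. The value $A_{i,\gamma}(B_{i,\gamma})$ is uniform and independent of the variables of $\gamma$, so
\[
\E Y_\gamma\le\frac1q\Big(\frac{|\cL|}r\Big)^3\le\lambda^{-16}.
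\]
There are at most $\lambda^{14}aM$ such clauses, so $\E\sum_\gamma Y_\gamma\le aM/\lambda^2\le s/24$. By Fact~\ref{fact:chernoff}, the sum reaches $s/4$ with probability at most $2^{-s/(4q^2)}\le2^{-s\lambda^{-50}/16}$. A union bound over $(\cL,Z)$, using $s\ge\lambda^{300}$, completes the proof.
\end{proof}

\begin{lemma}
Part (ii) of Theorem~\ref{thm:hole} holds.
\end{lemma}
\begin{proof}
Assume (E1)--(E4), and suppose that $R\subseteq U$ and $R'\subseteq[N]$ form an $s$-hole. Let $\cL$ be the set of literals of vertices of $R$. No $\Lambda_z$ with $z\in R'$ meets $\cL$, so $|\cL|<\lambda^3r$ by (E1).

Let $Z_A$ be the set of sensors that lie in $\cS_A(\xi)$ for at least $b$ vertices $\xi\in R$. Suppose $\omega(Z_A)\ge\lambda^3u$. By (E2), $\Sigma_z$ meets $Z_A$ for more than $s/2$ vertices $z\in R'$. So some $\zeta\in Z_A$ lies in $\Sigma_z$ for at least $s/(2|\cS|)\ge b$ of them. By (E3), Alice is assigned a pair $(\xi,z)\in R\times R'$ with $\zeta\in\cS_A(\xi)\cap\Sigma_z$. This pair is an edge, which is impossible. Hence $\omega(Z_A)<\lambda^3u$, and the same holds for Bob's set $Z_B$.

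Each sensor outside $Z_A\cup Z_B$ lies in $\cS_A(\xi)\cup\cS_B(\xi)$ for fewer than $2b$ vertices of $R$. So all but at most $2b|\cS|=s/4$ vertices of $R$ are confined to $(\cL,Z_A\cup Z_B)$. This contradicts (E4).
\end{proof}

\subsection{The Distributions Are Hard to Distinguish}

Let $k_0=r/\lambda^{160}$, which is at least $\lambda$ by~(\ref{eq:params}). Call an index $i$ \emph{good} if, in every nonempty set of fewer than $k_0$ clauses of $\cC_i$, some variable occurs exactly once. This depends only on the public choices.

\begin{lemma}\label{lem:good}
Each index is good with probability at least $1-1/\lambda$.
\end{lemma}
\begin{proof}
A violating set of $k$ clauses has $2\le k<k_0$ and uses at most $k/2$ variables from each group. The expected number of such sets of size $k$ is at most
\[
\binom{aM}k\left[\binom r{\lfloor k/2\rfloor}\Big(\frac k{2r}\Big)^k\right]^3
\le\Big(\frac{e\lambda^{78}r}k\Big)^k\Big(\frac{ek}{2r}\Big)^{3k/2}
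\le\Big(5\lambda^{78}\sqrt{k/r}\Big)^k\le(5\lambda^{-2})^k .
\]
Sum over $k\ge2$.
\end{proof}

Write $A_i=(A_{i,\gamma})_{\gamma\in\cC_i}$ and $B_i=(B_{i,\gamma})_{\gamma\in\cC_i}$. With the public choices fixed, $\E$ refers to the uniform distribution and $\E_i$ to the distribution in which $i$ is planted.

\begin{lemma}\label{lem:fourier}
If $i$ is good and $f,g$ take values in $[0,2^{k_0/4}]$, then
\[
\big|\E_i[f(A_i)g(B_i)]-\E f\cdot\E g\big|\le2^{-k_0/2}.
\]
\end{lemma}
\begin{proof}
The vectors $(\sum_l\sigma(v_{\gamma,l}))_{\gamma\in\cC_i}$, over all assignments $\sigma$, form a subgroup $H$ of $\Z_q^{\cC_i}$. Its annihilator $H^\perp$ consists of the vectors $y$ with $\sum_{\gamma\ni v}y_\gamma=0$ for every variable $v$. Since $i$ is good, every nonzero $y\in H^\perp$ has support size $|y|\ge k_0$. As $e\,aMq/(k_0W)\le2e/\lambda\le1/16$,
\begin{equation}\label{eq:enum}
\sum_{y\in H^\perp\setminus\{0\}}W^{-|y|}\le\sum_{k\ge k_0}\Big(\frac{e\,aMq}{kW}\Big)^k\le4^{-k_0}.
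\end{equation}

The planted distribution is the uniform one conditioned on $(A_{i,\gamma}(B_{i,\gamma}))_\gamma\in H$. So its density is $\sum_{y\in H^\perp}\chi_{y,B_i}(A_i)$, where
\[
\chi_{y,B_i}(A_i)=\exp\Big(\frac{2\pi\sqrt{-1}}q\sum_\gamma y_\gamma A_{i,\gamma}(B_{i,\gamma})\Big).
\]
This character of $A_i$ depends only on $y$ and on the restriction $\beta$ of $B_i$ to the support of $y$. Different pairs $(y,\beta)$ give different characters, and each $y$ has $W^{|y|}$ equally likely restrictions. Put $\hat f(y,\beta)=\E[f\chi_{y,\beta}]$.

The term $y=0$ contributes $\E f\cdot\E g$. By Cauchy--Schwarz, Bessel's inequality and~(\ref{eq:enum}), the other terms contribute in absolute value at most
\[
\|g\|_\infty\sum_{y\ne0}\sum_\beta W^{-|y|}|\hat f(y,\beta)|
\le\|g\|_\infty\|f\|_2\Big(\sum_{y\ne0}W^{-|y|}\Big)^{1/2}\le2^{k_0/2}\,2^{-k_0}.\qedhere
\]
\end{proof}

\begin{lemma}
Part (iii) of Theorem~\ref{thm:hole} holds.
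\end{lemma}
\begin{proof}
Give both players the public choices, give Alice $A=(A_i)_i$, and give Bob $B=(B_i)_i$. This can only help them. Fix the public choices and the random bits of a protocol of cost $L$. Let $\Pi$ be its transcript, which includes the output. Let $\mu_0$ be the law of $\Pi$ on uniform inputs and $\mu_i$ its law when $i$ is planted. All information quantities below are in bits and refer to uniform inputs. Since the $A_i$ are independent, $\sum_iI(A_i;\Pi)\le I(A;\Pi)\le L$, and likewise for $B$.

The inputs that produce a transcript $\pi$ form a rectangle $\mathcal A\times\mathcal B$. For a good index $i$ define
\[
f(A_i)=\frac{\Pr(A\in\mathcal A\mid A_i)}{\Pr(A\in\mathcal A)},\qquad
g(B_i)=\frac{\Pr(B\in\mathcal B\mid B_i)}{\Pr(B\in\mathcal B)} .
\]
Planting $i$ leaves all other tables and pointers uniform and independent, so $\mu_i(\pi)=\mu_0(\pi)\,\E_i[fg]$.

Obtain $f'$ and $g'$ by replacing all values above $2^{k_0/4}$ by $0$. Since $\E f=1$ and $x\log_2x\ge-1$,
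\[
1-\E f'\le\frac4{k_0}\big(\E[f\log_2f]+1\big),
\]
and similarly for $g$. By Lemma~\ref{lem:fourier},
\[
\E_i[fg]\ge\E f'\cdot\E g'-2^{-k_0/2}\ge1-\frac4{k_0}\big(\E[f\log_2f]+\E[g\log_2g]+2\big)-2^{-k_0/2}.
\]
The quantity $\E[f\log_2f]$ is nonnegative, and its average over $\pi\sim\mu_0$ is $I(A_i;\Pi)$. Hence the total variation distance of $\mu_0$ and $\mu_i$ is
\[
\sum_\pi\max\{\mu_0(\pi)-\mu_i(\pi),0\}\le\frac4{k_0}\big(I(A_i;\Pi)+I(B_i;\Pi)+2\big)+2^{-k_0/2}.
\]
Now average over $i$, the public choices and the random bits, and use Lemma~\ref{lem:good} for the indices that are not good. The acceptance probabilities differ by at most
\[
\frac8{k_0}\Big(\frac Lt+1\Big)+2^{-k_0/2}+\frac1\lambda .
\]
This is at most $18/\lambda\le1/D$ when $L\le tk_0/\lambda$. Finally, $tk_0/\lambda\ge NQ^D2^{-O(D)}\ge N(Q/\kappa)^D$.
\end{proof}

This completes the proof of Theorem~\ref{thm:hole}.

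\section{Lower Bounds for Scheduling}\label{sec:sched}

In this section $h\ge2$, $c\ge1$ and $T$ are fixed integers, $n=Tm$, and $m$ is sufficiently large.

\subsection{The Layered Instance}

For each $d\in[h-1]$ we apply Theorem~\ref{thm:hole} with $N=m$, a common $Q$, and a dimension $D_d$. This gives $\lambda_d$, $s_d$ and $U_d$. Our choices will ensure that $s_1\le\dots\le s_{h-1}$, and that $D_d$ and $\lambda_d$ tend to infinity with $m$. We also choose positive integers $\ell_1,\dots,\ell_h$ with sum $T-1$. For $d<h$ put
\[
k_d=2Ts_d+1,\qquad e_d=2k_d,\qquad E_d=e_1+\dots+e_d ,
\]
and put $k_h=k_{h-1}$ and $e_h=m-E_{h-1}$. Since $s_d\le m/\lambda_d$, we have $E_{h-1}=o(m)$ and $e_h\ge2k_h$. Also $E_d\le6hTs_d\le\lambda_ds_d$.

Given split graphs $G_1,\dots,G_{h-1}$, we build an instance of $Tm$ unit jobs.
\begin{enumerate}
\item Layer $V_d$ has $\ell_dm+e_d$ jobs. One is its \emph{spine} job and the others are \emph{ordinary}.
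\item For $d<h$, map the ordinary jobs of $V_d$ onto $U_d$ with fibers of size at most $2T$. Map the ordinary jobs of $V_{d+1}$ onto $[m]$ with fibers of size at most $T$.
\item Put an arc from an ordinary job of $V_d$ to an ordinary job of $V_{d+1}$ if their images form an edge of $G_d$. The owner of the edge holds the arc.
\item Give Alice an arc from the spine job of $V_d$ to every job of $V_{d+1}$.
\end{enumerate}
Whatever the graphs are, every job of $V_d$ has depth exactly $d$, and there are no transitive arcs. We write $\Gamma(\cdot)$ also for the set of immediate successors.

\begin{lemma}\label{lem:long}
Suppose that for every $d<h$ the graph $G_d$ has no $s_d$-hole. Let $\tau_d=\ell_1+\dots+\ell_d+d-1$. In every feasible schedule, at least $k_d$ jobs of $V_d$ start at time $\tau_d$ or later, and for $d<h$ fewer than $k_d$ jobs of $V_{d+1}$ start before $\tau_d+1$. Consequently $\opt=T+h-1$.
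\end{lemma}
\begin{proof}
Any $k_d$ jobs of $V_d$ or of $V_{d+1}$ have at least $s_d$ distinct images in $G_d$. So any $k_d$ jobs of $V_d$ and any $k_d$ jobs of $V_{d+1}$ are joined by an arc. Thus the first claim for $d$ implies the second.

We prove the first by induction. At most $\ell_1m$ jobs start before $\tau_1$, which settles $d=1$. Given the claims for $d$, fewer than $k_d$ jobs of $V_{d+1}$ start before $\tau_d+1$, and at most $\ell_{d+1}m$ start in $[\tau_d+1,\tau_{d+1})$. At least $e_{d+1}-k_d\ge k_{d+1}$ remain. Hence $\opt\ge\tau_h+1=T+h-1$, and Theorem~\ref{thm:count} gives equality.
\end{proof}

\begin{lemma}\label{lem:short}
Suppose that for each $d<h$ there are sets $L_d\subseteq V_d$ and $F_{d+1}\subseteq V_{d+1}\setminus\Gamma(L_d)$ with $|L_d|=E_d$ and $|F_{d+1}|=m-E_d$. Suppose also that $F_d\cap L_d=\emptyset$ for $1<d<h$. Then $\opt=T$.
\end{lemma}
\begin{proof}
List the layers in order, with $F_d$ first and $L_d$ last inside $V_d$, and fill $T$ slots with $m$ consecutive jobs each. The first $d$ layers contain $E_d$ jobs modulo $m$. So the only slots that meet two layers are the sets $L_d\cup F_{d+1}$, and these contain no arc.
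\end{proof}

Call $G_d$ \emph{favorable} if it has the properties in Theorem~\ref{thm:hole}(i). In that case, let $R'_d\subseteq V_d$ be the preimage of its set $R$. Then
\begin{equation}\label{eq:fav}
|R'_d|\ge E_d,\qquad|\Gamma(R'_d)|\le\frac{Tm}{\lambda_d},\qquad|\Gamma(\{j\})|\le T(\kappa Q)^{D_d}\ \text{ for ordinary }j\in V_d .
\end{equation}

\begin{lemma}\label{lem:hybrid}
Suppose $\opt=T$ whenever all $G_d$ are favorable. Let $D=\min_dD_d$. Then every protocol that distinguishes the instances above with $\opt=T$ from those with $\opt=T+h-1$ has cost more than $m(Q/\kappa)^D$.
\end{lemma}
\begin{proof}
Draw the graphs independently, the first $j$ from $\yes$ and the others from $\no$. By Theorem~\ref{thm:hole}(i),(ii) and Lemma~\ref{lem:long}, the acceptance probabilities for $j=0$ and $j=h-1$ differ by at least $1/3-2h/D$. Consecutive values of $j$ differ in one graph, and the players can draw the other graphs from their shared random bits. If the cost were at most $m(Q/\kappa)^D$, Theorem~\ref{thm:hole}(iii) would bound the total difference by $h/D$. This is impossible for large $m$.
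\end{proof}

\subsection{Lower Bounds for $P\mid prec,\ dp_j\le h,\ p_j=1\mid C_{max}$}

\begin{theorem}\label{thm:quadratic}
Fix $h\ge2$ and $T\ge2h-1$. In each of the three models, distinguishing $\opt=T$ from $\opt=T+h-1$ for $n=Tm$ unit jobs of depth at most $h$ has cost at least $n^{2-O(1/\log\log n)}$.
\end{theorem}
\begin{proof}
Take $\ell_1=T-2h+2$, $\ell_h=1$, and $\ell_d=2$ otherwise. Use the same parameters for all $d$, namely $Q=\lfloor(\log_2m)^{1/6}\rfloor$ and $D=\lfloor\log_{\kappa Q}m\rfloor=\Theta(\log m/\log\log m)$. The hypotheses of Theorem~\ref{thm:hole} hold for large $m$.

Suppose all $G_d$ are favorable, and let $L_d$ be any $E_d$ jobs of $R'_d$. Every layer after the first has at least $2m-o(m)$ jobs, while all sets $L_d$ and $\Gamma(L_d)$ have size $o(m)$. So sets $F_d$ as in Lemma~\ref{lem:short} exist, and $\opt=T$. By Lemma~\ref{lem:hybrid}, the communication cost exceeds
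\[
m(Q/\kappa)^D\ge\frac{m^2}{\kappa Q\cdot\kappa^{2D}}=n^{2-O(1/\log\log n)} .
\]
Lemma~\ref{lem:models} transfers the bound to the other two models.
\end{proof}

When $T=h+1$, the middle layers have no spare jobs. Every successor of a late job must itself be late, so the sets $L_d$ cannot be chosen separately. We handle this by letting the degrees decrease rapidly with the depth.

\begin{theorem}\label{thm:superlinear}
For every $h\ge2$ there is $\delta_h=2^{-O(h)}$ such that the following holds for every fixed $T\ge h+1$. In each of the three models, distinguishing $\opt=T$ from $\opt=T+h-1$ for $n=Tm$ unit jobs of depth at most $h$ has cost at least $n^{1+\delta_h}$.
\end{theorem}
\begin{proof}
Take $\ell_1=T-h$ and $\ell_d=1$ for $d>1$. Let $Q=2\kappa$ and $\beta=\lceil1+2Q^2\ln(\kappa Q)\rceil$, which are absolute constants. Put $D_d=\beta^{h-1-d}D$, where $D$ is the largest integer with $(\kappa Q)^{D_1}\le m$. Every $D_d$ is $\Theta(\log m)$, so Theorem~\ref{thm:hole} applies for large $m$. For $d<h-1$,
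\begin{equation}\label{eq:scales}
\lambda_d=\lambda_{d+1}^\beta\ge\lambda_{d+1}(\kappa Q)^{2D_{d+1}},\qquad s_d\le\frac m{\lambda_d}\le\frac m{\kappa^{D_{d+1}}}\le s_{d+1}.
\end{equation}

Suppose all $G_d$ are favorable. We choose sets $L_d$ of ordinary jobs with $|L_d|=E_d$ and $|\Gamma(L_d)|\le2Tm/\lambda_d$. Let $L_1$ be any $E_1$ jobs of $R'_1$. Suppose $L_d$ has been chosen and $d<h-1$. The set $\Gamma(L_d)$ consists of ordinary jobs, and by~(\ref{eq:scales}) it has at most $2Ts_{d+1}\le E_{d+1}$ of them. Extend it by jobs of $R'_{d+1}$ to a set $L_{d+1}$ of size $E_{d+1}$. By~(\ref{eq:fav}) and~(\ref{eq:scales}), for large $m$,
\[
|\Gamma(L_{d+1})|\le\frac{Tm}{\lambda_{d+1}}+T(\kappa Q)^{D_{d+1}}\cdot\frac{2Tm}{\lambda_d}\le\frac{2Tm}{\lambda_{d+1}} .
\]
The set $F_{d+1}=V_{d+1}\setminus L_{d+1}$ has exactly $m-E_d$ jobs and avoids $\Gamma(L_d)$. The last layer has $2m-o(m)$ jobs, so a suitable $F_h$ exists too. By Lemma~\ref{lem:short}, $\opt=T$.

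By Lemma~\ref{lem:hybrid}, the communication cost exceeds $m2^D=\Omega(n^{1+2\delta_h})$, where $\delta_h=1/(2\beta^{h-2}\log_2(\kappa Q))$. Now apply Lemma~\ref{lem:models}.
\end{proof}

Taking $T=h+1$ and $T=2h-1$ gives the following.

\begin{corollary}
Fix $h\ge2$, and consider streaming algorithms with $n\,\mathrm{polylog}\,n$ bits of memory for unit jobs of depth at most $h$. Any ratio below $2-\frac2{h+1}$ requires $n^{\delta_h-o(1)}$ passes. Any ratio below $\frac{3h-2}{2h-1}$ requires $n^{1-o(1)}$ passes.
\end{corollary}

\subsection{Lower Bounds for $P\mid prec,\ dp_j\le h,\ p_{max}\le c\cdot p_{min}\mid C_{max}$}

\begin{theorem}\label{thm:general}
Fix $h\ge2$, $c\ge1$ and $T\ge2h-1$, and let $T'=T+(c-1)(2h-1)$. Consider $n=Tm$ jobs of depth at most $h$ with processing times in $\{1,c\}$. In each of the three models, distinguishing $\opt=T'$ from $\opt\ge T'+(h-1)c$ has cost at least $n^{2-O(1/\log\log n)}$.
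\end{theorem}
\begin{proof}
Take the instance of Theorem~\ref{thm:quadratic} for $T_0=2h-1$, and give all its jobs length $c$. Add $(T-T_0)m$ unit jobs, and give Alice an arc from every job of $V_{h-1}$ to each of them. The total work is $T'm$. If all $G_d$ are favorable, run the old jobs in time $cT_0$ and then the new ones. So $\opt=T'$.

Suppose no $G_d$ has an $s_d$-hole. By Lemma~\ref{lem:long}, scaled by $c$, no new job and only $o(m)$ jobs of $V_h$ start before time $c(\tau_{h-1}+1)=c(T_0+h-3)$. Since $|V_h|=2m-o(m)$, the work left at that time is at least $(2c+T-T_0)m-o(m)$. The optimum is an integer, so
\[
\opt\ge c(T_0+h-1)+T-T_0=T'+(h-1)c .
\]
The proof of Lemma~\ref{lem:hybrid} now applies unchanged, and Lemma~\ref{lem:models} covers the other models.
\end{proof}

Combining Theorems~\ref{thm:count} and~\ref{thm:general} locates the threshold for approximation schemes.

\begin{corollary}\label{cor:threshold}
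Fix $\epsilon>0$ and integers $h\ge2$, $c\ge1$ and $T\ge2h-1$. Consider $n=Tm$ jobs of depth at most $h$ with integer processing times in $[1,c]$.
\begin{enumerate}
\item[(i)] If $T<(h-1)c/\epsilon-(c-1)(2h-1)$, every $(1+\epsilon)$-approximation has cost at least $n^{2-O(1/\log\log n)}$ in each of the three models.
\item[(ii)] If $T\ge(h-1)c/\epsilon$, one pass and $O(\log n)$ bits give a $(1+\epsilon)$-approximation, provided that $c=1$, or that $h\ge3$ and $T\ge2hc$.
\end{enumerate}
For unit jobs the two cases are complementary.
\end{corollary}

\section{Conclusions}\label{sec:concl}

The schemes of~\cite{fhz} ignore everything about the precedence graph except the depths. We have shown that, for unit jobs and any constant integer $n/m\ge2h-1$, looking at the arcs gives no better worst-case guarantee than counting, unless passes times memory, or the number of queries, is nearly quadratic. For $h\ge3$ and small $\epsilon$, the largest number of machines that admits a cheap approximation scheme is asymptotically $\epsilon n/((h-1)c)$.

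Two questions remain. For $h+1\le n/m\le2h-2$ our bound is only $n^{1+\delta_h}$, and we do not know the correct exponent. In particular, we do not know whether a constant ratio below $2$, independent of $h$, can be achieved at cost $n^{2-\Omega(1)}$. Also, our streams are sorted by depth, but the arcs into one job need not be consecutive. Our proof does not cover streams in which each job arrives together with all its immediate predecessors.

\end{document}
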